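# Worst-Case Error of Maximum Entropy Regularization with an Approximated Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximum entropy solution of a moment problem whose constraint is a ball of small radius $\eta$. The solution is computed from $n$ random nodes and from an operator with quadratic error $\delta$. We assume that the prior is compactly supported and doubling at its endpoints, that the true operator is bounded by one, and that some density in the range of the prior fits the data within $\eta/2$. We prove that the worst-case cost of the operator error has exact order $\min\{1,\sqrt{\delta/\eta},\,\delta/(\eta\sigma(\eta))\}$, where $\sigma$ is an explicit function determined by the prior. The coefficient of $\delta$ is $\eta^{-4/3}$ for the uniform prior and $1/(\eta^2\log(1/\eta))$ for the Bernoulli prior. The approximate maximum entropy estimate attains this order for any number of moments, and no estimate does better, already with two moments. We also bound the cost of discretization, from above for this estimate and from below for all estimates that know the reference measure only through the nodes. These two bounds match for Beta priors and for finitely supported priors.

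## 1 Introduction

Suppose that a finite measure $\mu_X$ on a set $\mathcal X$ is seen only through $k$ noisy generalized moments,
$$y^{obs}=\int_{\mathcal X}\Phi\,d\mu_X+\varepsilon .$$
Many measures explain such data. Maximum entropy on the mean keeps those whose moments lie within distance $\eta$ of $y^{obs}$. Among them it selects the minimizer $\mu^*$ of a convex functional built from a prior $\nu_Z$; see Borwein and Lewis (1993) and Gamboa and Gassiat (1997).

When $\Phi$ is unknown or costly, it is replaced by an approximation $\Phi_m$ evaluated at $n$ random nodes. This gives the approximate maximum entropy on the mean (AMEM) estimate, whose convergence was proved by Loubes and Pelletier (2008). Loubes and Rochet (2009) gave the rate $\delta+n^{-1/2}$, where $\delta$ is the $L^2$ error of $\Phi_m$ (see Remark 1 for the choice of norm). Their constants depend on the problem through the Hessian of a dual function. The rate therefore does not say how accurate the operator must be, or how many nodes are needed, when $\Phi$ is ill-conditioned and $\eta$ is small.

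Several stability results are known in related settings. Grasmair, Haltmeier and Scherzer (2011) prove qualitative stability of constrained regularization under perturbations of the data and the operator. Square-root estimates are classical in perturbation theory (Bonnans and Shapiro, 2000), and Straszak and Vishnoi (2019) obtain one for discrete maximum entropy distributions. For maximum entropy on the mean with an empirical prior, King-Roskamp, Rioux, Choksi and Hoheisel (2026) improve the rate $n^{-1/4}$ of King-Roskamp, Choksi and Hoheisel (2024) to $n^{-1/2}$. They use a smooth fidelity term, which makes the dual strongly convex and excludes the ball constraint. In $\ell^1$ denoising, Berk, Plan and Yılmaz (2021) show that constrained programs can be much more sensitive to their parameter than the penalized one. To our knowledge, the sharp dependence of the AMEM error on $\eta$ has not been determined.

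We study it for compactly supported priors that are doubling at their endpoints, operators bounded by one, and data that can be fitted within $\eta/2$. There is no condition on $k$ or on the conditioning of $\Phi$. For the uniform prior and small $\eta$, our main result shows that the worst-case error has order
$$\min\Big\{1,\ \sqrt{\frac\delta\eta},\ \frac{\delta}{\eta^{4/3}}\Big\}+\min\Big\{1,\ \frac1{\eta\sqrt n}\Big\}.$$
For the Bernoulli prior it has order
$$\min\Big\{1,\ \sqrt{\frac{\delta+n^{-1/2}}\eta},\ \frac{\delta+n^{-1/2}}{\eta^2\log(1/\eta)}\Big\}.$$
AMEM attains these orders, and no estimate built from the same information improves on them. In particular, for the Bernoulli prior and an exact operator, the worst-case error decreases like $n^{-1/4}$ over the whole range $\eta^{-2}\le n\le\eta^{-6}\log^{-4}(1/\eta)$.

The difficulty is that the ball constraint gives the dual function no curvature in the radial direction. We determine how much radial curvature the entropy must supply, and we construct a problem on five points in which it supplies no more.

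Section 2 sets up the problem. Section 3 contains the main result (Theorem 1) and two applications. The lemmas used in the proof are in Section 4.

## 2 Notation and definitions

### 2.1 Problem position

Let $\mathcal X$ be a Borel subset of a Euclidean space and $P_X$ a probability measure on it. We write $Qf=\int f\,dQ$, and $\|\cdot\|$ is the Euclidean norm.

The prior $\nu_Z$ is a probability measure whose support has convex hull $[a,b]$, with $0\le a<b<\infty$. Compactness of the support is equivalent to Assumption 2 of Loubes and Rochet (2009). Let
$$\Lambda(t)=\log\int e^{tz}\,d\nu_Z(z),$$
and let $\Lambda^*$ be its convex conjugate. The tilted law $\nu_t(dz)=e^{tz-\Lambda(t)}\nu_Z(dz)$ has mean $\Lambda'(t)\in(a,b)$ and variance $\Lambda''(t)\in(0,b^2]$. Set
$$r(t)=b-\Lambda'(t)\ \text{ for } t\ge0,\qquad r(t)=\Lambda'(t)-a\ \text{ for } t<0 .$$
The constants $c,C>0$, and those implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$, depend only on $\nu_Z$.

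Fix $\eta\in(0,1]$. Given a probability measure $Q$, a map $\Psi\in L^2(Q;\mathbb R^k)$ and $y\in\mathbb R^k$, the *problem* $(Q,\Psi,y)$ is
$$\text{minimize } Q\Lambda^*(g)\quad\text{subject to}\quad \|Q(\Psi g)-y\|\le\eta .$$
Its dual function is
$$H(v)=Q\Lambda(\langle v,\Psi\rangle)-\langle v,y\rangle+\eta\|v\|. \tag{1}$$
To a vector $v$ we attach $R=\|v\|$ and the functions $t=\langle v,\Psi\rangle$ and $g=\Lambda'(t)$. By convexity, $v$ minimizes $H$ if and only if
$$Q(\Psi g)+\eta u=y\quad\text{for some } u \text{ with } \|u\|\le1 \text{ and } v=Ru. \tag{2}$$
In that case $g$ is the unique solution of the problem. Indeed, every feasible $f$ satisfies $Q\Lambda^*(f)\ge Q(tf-\Lambda(t))\ge-H(v)$, with equality throughout exactly when $f=g$ almost everywhere.

We say that the problem is *qualified by* $g_0$ if $g_0:\mathcal X\to[a,b]$ is measurable and $\|Q(\Psi g_0)-y\|\le3\eta/4$. Then $H$ has a minimizer (Lemma 2).

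The target is $\mu^*=g^*P_X$, where $g^*$ solves $(P_X,\Phi,y^{obs})$. We denote a corresponding dual minimizer by $v^*$.

### 2.2 The AMEM estimate

Let $X_1,\dots,X_n$ be independent with law $P_X$, and let $P_n$ be their empirical measure. In its dual form (Loubes and Rochet, 2009), the AMEM estimate is
$$\hat\mu_{m,n}=\hat gP_n,\qquad \hat g=\Lambda'(\langle\hat v,\Phi_m\rangle),$$
where $\hat v$ minimizes the dual function of $(P_n,\Phi_m,y^{obs})$. If there is no minimizer, $\hat g$ may be given any values in $[0,b]$.

More generally, an *estimate* is any random finite measure computed from $\Phi_m$, $y^{obs}$ and $X_1,\dots,X_n$, with $\nu_Z$, $\eta$ and $\delta$ known. Its error is
$$\mathcal R(\tilde\mu,\mu^*)=\sup_{\|f\|_\infty\le1}\mathbb E\,|\tilde\mu f-\mu^*f| .$$

**Remark 1.** Loubes and Rochet (2009) state their rate for the total variation norm $\|\hat\mu_{m,n}-\mu^*\|_{VT}$. If $P_X$ has no atoms, these two measures are mutually singular, so this norm is at least $\mu^*(\mathcal X)>0$. For this reason we fix the test function before taking the expectation. Our upper bound also holds in total variation when $\mu^*$ is replaced by its discretization $g^*P_n$.

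## 3 Worst-case error of the AMEM estimate

### 3.1 Main result

**Assumption 1.** There is $D<\infty$ such that, for all $x>0$,
$$\nu_Z([a,a+2x])\le D\,\nu_Z([a,a+x]),\qquad \nu_Z([b-2x,b])\le D\,\nu_Z([b-x,b]).$$

**Assumption 2.** $\sup_x\|\Phi(x)\|\le1$ and $\|\Phi_m-\Phi\|_{L^2(P_X)}\le\delta$.

**Assumption 3.** There is a measurable $g_0:\mathcal X\to[a,b]$ with $\|P_X(\Phi g_0)-y^{obs}\|\le\eta/2$.

Assumption 1 holds for all Beta laws and for every prior with atoms at $a$ and $b$. Assumption 3 holds when $\mu_X$ has a density with values in $[a,b]$ and $\|\varepsilon\|\le\eta/2$. Some margin is needed here. For instance, with $\Phi\equiv1$ and $y^{obs}=b+\eta$, the constraint can be met for $\Phi$ but not for $\Phi_m\equiv1-\delta$, however small $\delta>0$ is.

Let $\mathcal C(\eta,\delta)$ be the class of all instances $(k,\mathcal X,P_X,\Phi,\Phi_m,y^{obs})$ that satisfy Assumptions 2 and 3. Define
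$$\sigma(\eta)^2=\min_{t\in\mathbb R}\big\{(1+|t|)\Lambda''(t)+\eta^2t^2\big\},\qquad 
\tau(\eta)=\frac1\eta\,\min_{|t|\le1/\eta}\frac{\sqrt{\Lambda''(t)}}{\Lambda'(t)}, \tag{3}$$
and
$$\omega(x,s)=\min\{1,\ \sqrt x,\ x/s\}.$$

**Theorem 1 (Upper and lower bounds).** *Suppose that Assumption 1 holds. There are positive constants $\eta_0,B,\gamma$, depending only on $\nu_Z$, such that the following holds for all $0<\eta\le\eta_0$, $\delta\ge0$ and $n\ge1$. Write $\sigma=\sigma(\eta)$.*

*(i) For every instance in $\mathcal C(\eta,\delta)$,*
$$\mathcal R(\hat\mu_{m,n},\mu^*)+\mathbb E\|\hat\mu_{m,n}-g^*P_n\|_{VT}\ \lesssim\ \omega\Big(\frac\delta\eta,\sigma\Big)+\omega\Big(\frac1{\eta\sqrt n},\max\{\sigma,\tau(\eta/B)\}\Big).$$

*(ii) For every estimate $\tilde\mu$, there is an instance in $\mathcal C(\eta,\delta)$ such that*
$$\mathcal R(\tilde\mu,\mu^*)\ \gtrsim\ \omega\Big(\frac\delta\eta,\sigma\Big)+\omega\Big(\frac1{\eta\sqrt n},\max\{\sigma,\tau(\gamma\eta)\}\Big).$$
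*The instance can be chosen with $k=2$, five points in $\mathcal X$, and $\sup_x\|\Phi_m(x)-\Phi(x)\|\le\delta$. The first term remains a lower bound for estimates that also know $P_X$.*

**Remark 2.** The operator terms agree for every prior satisfying Assumption 1. By Lemma 1, the coefficient of $\delta$ always satisfies
$$\eta^{-4/3}\ \lesssim\ \frac1{\eta\sigma(\eta)}\ \lesssim\ \frac1{\eta^2\log(1/\eta)} .$$
The sampling terms differ only by a constant factor in the argument of $\tau$. This difference is immaterial for the priors of Section 3.2, but we do not claim that it is for every prior.

*Proof of Theorem 1.* Put $\alpha=\min\{1,\delta/\eta\}$ and $\beta=\min\{1,1/(\eta\sqrt n)\}$. The functions $\sigma$ and $\tau$ are bounded by Lemma 1. Hence the two terms in each bound have the orders of
$$\min\{\sqrt\alpha,\alpha/\sigma\}\gtrsim\alpha\qquad\text{and}\qquad\min\{\sqrt\beta,\beta/\sigma,\beta/\tau\}\gtrsim\beta, \tag{4}$$
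where $\tau$ stands for $\tau(\eta/B)$ in (i) and for $\tau(\gamma\eta)$ in (ii).

(i) All the measures involved have mass at most $b$, so we may assume $\alpha,\beta<1$. Write $\|\cdot\|_n$ for the norm of $L^2(P_n)$, and set
$$\xi=(P_n-P_X)(\Phi g^*),\qquad\xi_0=(P_n-P_X)(\Phi g_0),\qquad\delta_n=\|\Phi_m-\Phi\|_n .$$
Then $\mathbb E\|\xi\|^2\le b^2/n$, $\mathbb E\|\xi_0\|^2\le b^2/n$ and $\mathbb E\delta_n^2\le\delta^2$. By Markov's inequality, the event
$$G=\{\|\xi\|+\|\xi_0\|+b\delta_n\le\eta/4\}$$
satisfies $\mathbb P(G^c)\lesssim\alpha^2+\beta^2$. On $G$, the three problems
$$(P_n,\Phi,y^{obs}+\xi),\qquad(P_n,\Phi,y^{obs}),\qquad(P_n,\Phi_m,y^{obs}) \tag{5}$$
are qualified by $g_0$.

By (2), $v^*$ is a dual minimizer of the first problem, whose solution is therefore $g^*$. The solution of the third is $\hat g$. Let $\tilde g$ solve the second. Lemma 4, applied to the last two problems, and Jensen's inequality give
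$$\mathbb E\,\mathbf 1_G\|\hat g-\tilde g\|_n\lesssim\min\{\sqrt\alpha,\alpha/\sigma\}.$$
Lemmas 4 and 5, applied to the first two problems, give
$$\mathbb E\,\mathbf 1_G\|\tilde g-g^*\|_n\lesssim\min\{\sqrt\beta,\ \beta/\sigma,\ \beta/\tau(\eta/B)\}.$$
Now $\|\hat\mu_{m,n}-g^*P_n\|_{VT}\le\|\hat g-g^*\|_n$, and (4) absorbs the contribution of $G^c$. This proves the total variation bound. The bound on $\mathcal R$ follows because $\mathbb E|(P_n-P_X)(fg^*)|\le b/\sqrt n\le b\beta$ whenever $\|f\|_\infty\le1$.

(ii) We use Le Cam's two-point argument (see Tsybakov, 2009). Take either of the two pairs of instances given by Lemma 6. Let $\theta_0,\theta_1$ be the two values of $\mu^*(\{3\})$, and let $\mathbb P_0,\mathbb P_1$ be the two laws of the sample. The two instances share $\Phi_m$ and $y^{obs}$, so $\tilde\theta=\tilde\mu(\{3\})$ is the same function of the sample in both. Therefore
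$$\mathbb E_0|\tilde\theta-\theta_0|+\mathbb E_1|\tilde\theta-\theta_1|\ \ge\ |\theta_0-\theta_1|\int\min(d\mathbb P_0,d\mathbb P_1)\ \ge\ \tfrac12|\theta_0-\theta_1| .$$
The first pair, in which $P_X$ is also shared, gives the first quantity in (4). The second pair gives the second. The larger of the two is at least half their sum. ∎

### 3.2 Application to classical priors

**Corollary 1.** *Let $\nu_Z$ be one of the priors in the table below, and let $\eta$ be small enough. The worst-case error of AMEM over $\mathcal C(\eta,\delta)$ and the minimax error over all estimates both have order*
$$\min\Big\{1,\sqrt{\frac\delta\eta},\ A_1\delta\Big\}+\min\Big\{1,\frac1{\eta^{1/2}n^{1/4}},\ \frac{A_2}{\sqrt n}\Big\}.$$

| Prior | $A_1$ | $A_2$ |
|---|---|---|
| Beta law, including the uniform law | $\eta^{-4/3}$ | $\eta^{-1}$ |
| Mixture, with positive weights, of atoms at $0$ and $1$ and of $\mathrm{Beta}(\vartheta,\vartheta)$ | $\eta^{-\frac{4+2\vartheta}{3+\vartheta}}$ | $\min\{\eta^{-1-\vartheta/2},A_1\}$ |
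| Finitely supported law | $\dfrac1{\eta^2\log(1/\eta)}$ | $A_1$ |

*Proof.* By (6) below and Laplace's method, $\Lambda''(t)\asymp(1+|t|)^{-2-\vartheta}$ in the first two cases, with $\vartheta=0$ in the first. The two terms defining $\sigma^2$ balance at $|t|\asymp\eta^{-2/(3+\vartheta)}$. Hence $\sigma(\eta)\asymp\eta^{(1+\vartheta)/(3+\vartheta)}$, and (3) also gives $\tau(\eta)\asymp\eta^{\vartheta/2}$.

In the third case $\Lambda''(t)\lesssim e^{-c|t|}$. Taking $t=C\log(1/\eta)$ and using Lemma 1(iv), we get $\sigma(\eta)\asymp\eta\log(1/\eta)$. Moreover $\tau(\eta)$ is exponentially small in $1/\eta$.

In all three cases the bounds of Theorem 1 agree, with $A_1\asymp1/(\eta\sigma)$ and $A_2\asymp1/(\eta\max\{\sigma,\tau\})$. ∎

Every exponent in $(4/3,2)$ thus occurs for $A_1$. For the mixtures, $A_1$ and $A_2$ have the same order exactly when $\vartheta\ge1$.

The corollary also gives the number of nodes needed to guarantee a small error $\rho$ with an exact operator. It has order $\eta^{-2}\rho^{-2}$ for the uniform prior. For the Bernoulli prior it has order $\eta^{-2}\rho^{-4}$, as long as $\rho\ge\eta\log(1/\eta)$.

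### 3.3 Application to the choice between constraint and penalty

The factor $1/\sigma$ comes from the choice of $\mu^*$ as target. It disappears if one accepts another measure that fits the data. The argument is the usual one for a strongly convex dual, as in King-Roskamp et al. (2026).

Let $B$ be the constant of Lemma 2, and replace $\eta\|v\|$ in (1) by $\eta^2\|v\|^2/(2B)$. Let $\mu^\flat$ and $\hat\mu^\flat_{m,n}$ be the measures then obtained from $(P_X,\Phi,y^{obs})$ and $(P_n,\Phi_m,y^{obs})$.

**Proposition 1.** *Under Assumptions 1–3,*
$$\|\mu^\flat\Phi-y^{obs}\|\le\eta\qquad\text{and}\qquad\mathcal R(\hat\mu^\flat_{m,n},\mu^\flat)\lesssim\frac{\delta+n^{-1/2}}\eta .$$

*Proof.* Let $v,R,t,g$ correspond to $\mu^\flat$. The optimality condition is $P_X(\Phi g)+\eta^2v/B=y^{obs}$. Since $t(g_0-g)\le|t|r(t)\le B/4$,
$$B/4\ \ge\ P_X(t(g_0-g))\ \ge\ \eta^2R^2/B-\eta R/2 .$$
This forces $R\le B/\eta$, which gives the first claim.

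The vector $v$ is also optimal for $(P_n,\Phi,y^{obs}+\xi)$, where now $\xi=(P_n-P_X)(\Phi g)$. Give it the index 2, and give the index 1 to the minimizer for $(P_n,\Phi_m,y^{obs})$. The computation that proves (9) applies to
$$\mathcal E=P_n\big((t_2-t_1)(g_2-g_1)\big)+\eta^2\|v_2-v_1\|^2/B .$$
It yields $\mathcal E\lesssim\sqrt{\mathcal E}\,(\|\xi\|+\delta_n)/\eta$. Hence $\|g_2-g_1\|_n\lesssim(\|\xi\|+\delta_n)/\eta$, and we conclude by taking expectations as in Theorem 1(i). ∎

## 4 Technical lemmas

Assumption 1 is in force throughout, and $\sigma=\sigma(\eta)$.

**Lemma 1 (The tilted priors).**

1. *(i) $r(t)^2\lesssim\Lambda''(t)$.*
2. *(ii) $\Lambda''(t)\lesssim\Lambda''(s)$ whenever $s$ lies between $0$ and $t$.*
3. *(iii) $r(t)\lesssim(1+|t|)^{-1}$ and $\Lambda''(t)\lesssim(1+|t|)^{-2}$.*
4. *(iv) $\eta\log(1/\eta)\lesssim\sigma(\eta)\lesssim\eta^{1/3}$ for $\eta\le1$, and $\tau$ is bounded on $(0,\infty)$.*

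*Proof.* By symmetry it suffices to prove (i)–(iii) for $t\ge0$. Under $\nu_t$, the variable $W=b-z$ has mean $r=r(t)$ and variance $\Lambda''(t)$. Markov's inequality gives $\nu_t(W\le2r)\ge1/2$. The density $d\nu_t/d\nu_Z$ is nonincreasing in $W$, so
$$\frac{\nu_t(W\le r/2)}{\nu_t(W\le2r)}\ \ge\ \frac{\nu_Z(W\le r/2)}{\nu_Z(W\le2r)}\ \ge\ D^{-2}.$$
Thus $\Lambda''(t)\ge r^2/(8D^2)$, which is (i). It follows that
$$\Lambda''(t)\asymp\nu_t(W^2)=\frac{\int W^2e^{-tW}d\nu_Z}{\int e^{-tW}d\nu_Z}. \tag{6}$$
The right side has derivative $-\mathrm{Cov}_{\nu_t}(W^2,W)\le0$, which proves (ii).

By (i), $(1/r)'=\Lambda''/r^2\gtrsim1$, so $r(t)\lesssim(1+t)^{-1}$. By (ii), $t\Lambda''(t)\lesssim\int_{t/2}^t\Lambda''\le r(t/2)$. This proves (iii).

The upper bounds in (iv) follow from (iii) by taking $t=\eta^{-2/3}$ and $t=1/\eta$ in (3). For the lower bound, $|\Lambda'''|\le b\Lambda''$ gives $\Lambda''(t)\ge\Lambda''(0)e^{-b|t|}$. So for each $t$, either $\Lambda''(t)\ge\Lambda''(0)\eta$ or $|t|\ge b^{-1}\log(1/\eta)$. In both cases the expression minimized in (3) is $\gtrsim\eta^2\log^2(1/\eta)$. ∎

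Bounding multipliers by means of a strictly feasible point is standard; see Sutter et al. (2019) for maximum entropy. In the following version that point need not have finite entropy.

**Lemma 2 (A priori bounds).** *Let $B=4\sup_t|t|r(t)$. If $(Q,\Psi,y)$ is qualified by $g_0$, then $H$ has a minimizer, and every minimizer satisfies*
$$\eta R\le B,\qquad Q\big(|t|\,|g_0-g|\big)\le B/2 .$$

*Proof.* By Lemma 1(iii), $B$ is finite and $\Lambda(s)-g_0s\ge-C\log(1+|s|)$. Therefore
$$H(v)\ge\eta\|v\|/4-C\log\big(1+\|v\|\,Q\|\Psi\|\big),$$
and a minimizer exists. By (2),
$$Q(t(g_0-g))=\langle v,\ Q(\Psi g_0)-y+\eta u\rangle\ge\eta R/4\ge0 .$$
On the other hand, $t(g_0-g)\le|t|r(t)\le B/4$ pointwise. This gives the first bound. It also gives the second, since the integral of the negative part of $t(g_0-g)$ is at most that of its positive part. ∎

In the next two lemmas, $(Q,\Psi_i,y_i)$, $i=1,2$, are two problems qualified by the same $g_0$. Their dual minimizers are $v_i$, with $R_i,t_i,g_i,u_i$ as in (2). The norm of $L^2(Q)$ is $\|\cdot\|_Q$. Set
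$$d=v_2-v_1,\qquad\Delta=\Psi_2-\Psi_1,\qquad S=(R_1+R_2)\|u_2-u_1\|,\qquad\psi(t)=\int_0^t\sqrt{\Lambda''},$$
and
$$\mathcal E=Q\big((t_2-t_1)(g_2-g_1)\big)+\eta\langle d,u_2-u_1\rangle. \tag{7}$$

**Lemma 3 (Comparison of two solutions).** *We have*
$$\|g_2-g_1\|_Q+\|\psi(t_2)-\psi(t_1)\|_Q+\eta S\ \lesssim\ \sqrt{\mathcal E}, \tag{8}$$
$$\mathcal E=\big\langle d,\ y_2-y_1-Q(\Delta g_2)\big\rangle+Q\big(\langle v_2,\Delta\rangle(g_2-g_1)\big). \tag{9}$$

*Proof.* The boundedness of $\Lambda''$ and the Cauchy–Schwarz inequality give
$$(g_2-g_1)^2\lesssim(\psi(t_2)-\psi(t_1))^2\le(t_2-t_1)(g_2-g_1).$$
Moreover,
$$\langle d,u_2-u_1\rangle=(R_1+R_2)(1-\langle u_1,u_2\rangle)\ge\tfrac12(R_1+R_2)\|u_2-u_1\|^2 .$$
Since $\eta(R_1+R_2)\le2B$, this proves (8).

Subtracting the two conditions (2) gives
$$Q(\Psi_1(g_2-g_1))+Q(\Delta g_2)+\eta(u_2-u_1)=y_2-y_1 .$$
To get (9), take the scalar product with $d$ and use $\langle d,\Psi_1\rangle=t_2-t_1-\langle v_2,\Delta\rangle$. ∎

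Inequality (8) controls the change in the direction of $v$. The main step is to control the change in its length.

**Lemma 4 (Stability).** *Suppose that at least one of $\Psi_1,\Psi_2$ is bounded by $1$ in norm. Let $\kappa=(\|\Delta\|_Q+\|y_2-y_1\|)/\eta$. Then*
$$\|g_2-g_1\|_Q\lesssim\min\{\sqrt\kappa,\ \kappa/\sigma\}.$$

*Proof.* We may assume $\kappa\le1$ and $R_1\le R_2$. By (8), (9) and Lemma 2,
$$\mathcal E\lesssim\kappa\,\eta\|d\|+\kappa\sqrt{\mathcal E}. \tag{10}$$
Since $\eta\|d\|\le2B$, we get $\mathcal E\lesssim\kappa$, which is the first bound.

For the second bound, it suffices to prove
$$\eta(R_2-R_1)\lesssim(\sqrt{\mathcal E}+\kappa)/\sigma. \tag{11}$$
Indeed $d=(R_2-R_1)u_2+R_1(u_2-u_1)$, so $\|d\|\le R_2-R_1+S$. Then (8), (10) and (11) give $\mathcal E\lesssim\kappa(\sqrt{\mathcal E}+\kappa)/\sigma$, and hence $\sqrt{\mathcal E}\lesssim\kappa/\sigma$.

Assume $R_1<R_2$, and put $\lambda=1-R_1/R_2\in(0,1]$ and $L=S/\lambda$. If $\eta L\ge\sigma/2$, then
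$$\eta(R_2-R_1)\le B\lambda\le2B\eta S/\sigma,$$
and (11) follows from (8). So assume $\eta L<\sigma/2$. The definition of $\sigma$ then gives
$$(1+|s|)\Lambda''(s)\ge\tfrac34\sigma^2\qquad\text{for }|s|\le L. \tag{12}$$

Let $\Psi$ be one of $\Psi_1,\Psi_2$ that is bounded by $1$, and let $s_i=\langle v_i,\Psi\rangle$. Then $\|s_i-t_i\|_Q\le B\kappa$. We estimate from both sides the mean of the function
$$J=\int_{s_1}^{s_2}\big(g_0-\Lambda'(s)\big)\,ds .$$

*Lower bound.* Replacing the limits $s_i$ by $t_i$ changes $QJ$ by $O(\kappa)$. Using the monotonicity of $\Lambda'$, then $t_2-t_1=\langle d,\Psi_2\rangle+\langle v_1,\Delta\rangle$, and then (2) and the qualification, we find
$$\begin{aligned}QJ&\ge Q\big((t_2-t_1)(g_0-g_2)\big)-C\kappa\\&\ge\big\langle d,\ Q(\Psi_2(g_0-g_2))\big\rangle-C\kappa\\&\ge\eta\langle d,u_2\rangle-\tfrac34\eta\|d\|-C\kappa .\end{aligned}$$
Since $\langle d,u_2\rangle\ge R_2-R_1$, this gives
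$$QJ\ge\tfrac14\eta(R_2-R_1)-\eta S-C\kappa. \tag{13}$$

*Upper bound.* Fix a point of $\mathcal X$, and let $\varsigma$ be the sign of $s_2-s_1$. Then $J$ is the integral of $\varsigma(g_0-\Lambda'(s))$ over the unoriented interval between $s_1$ and $s_2$.

On the part of this interval where $\varsigma s>0$, the integrand is at most $r(s)\lesssim\sqrt{\Lambda''(s)}$.

The part where $\varsigma s<0$ is empty unless $s_1(s_2-s_1)<0$. Suppose that this inequality holds. From $d=\lambda v_2+R_1(u_2-u_1)$ we obtain
$$(1-\lambda)(s_2-s_1)=\lambda s_1+\zeta,\qquad\text{where }\zeta=R_1\langle u_2-u_1,\Psi\rangle\text{ and }|\zeta|\le S .$$
Multiplying by $s_1$ gives $\lambda s_1^2+\zeta s_1\le0$, so $|s_1|\le L$. On this part of the interval $|s|\le|s_1|$, and by monotonicity the integrand is at most $h=|g_0-\Lambda'(s_1)|$. By (12),
$$h\lesssim\sigma^{-1}h\sqrt{1+|s_1|}\,\sqrt{\Lambda''(s)} .$$

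Adding the two parts, we have at every point
$$J\le C\Big(1+\sigma^{-1}h\sqrt{1+|s_1|}\Big)\,|\psi(s_2)-\psi(s_1)| .$$
By Lemma 1(iii), the map $s\mapsto s(g_0-\Lambda'(s))$ is $C$-Lipschitz. Lemma 2 therefore gives $Q(|s_1|h)\le B/2+C\kappa$, and so $Q(h^2(1+|s_1|))\lesssim1$. The function $\psi$ is also Lipschitz, so (8) gives $\|\psi(s_2)-\psi(s_1)\|_Q\lesssim\sqrt{\mathcal E}+\kappa$. By the Cauchy–Schwarz inequality,
$$QJ\le C(\sqrt{\mathcal E}+\kappa)/\sigma .$$
Together with (13) and (8), this proves (11). ∎

The sampling error $\xi$ is not an arbitrary perturbation of the data, and for some priors it costs less.

**Lemma 5 (Sampling error).** *In the notation of the proof of Theorem 1(i), with $\beta=1/(\eta\sqrt n)$,*
$$\mathbb E\,\mathbf 1_G\|\tilde g-g^*\|_n\lesssim\beta/\tau(\eta/B).$$

*Proof.* Write $\tau=\tau(\eta/B)$ and work on $G$. Apply Lemma 3 to the first two problems in (5), in that order, with $v_1=v^*$. The vector $u_1=(y^{obs}-P_X(\Phi g^*))/\eta$ is deterministic, and (9) reads $\mathcal E=-\langle d,\xi\rangle$.

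By Lemma 2, $t_1$ and $t_2$ take values in $[-B/\eta,B/\eta]$. On this interval $(-1/\Lambda')'\ge(\eta\tau/B)^2$, so
$$|g_2-g_1|\ge(\eta\tau/B)^2g_1g_2|t_2-t_1| .$$
If $g_2\ge g_1/2$, it follows that $|g_2-g_1|\gtrsim\eta^2\tau^2g_1^2|t_2-t_1|$. The same holds if $g_2<g_1/2$, because then $|g_2-g_1|\ge g_1/2$ while $\eta^2\tau^2g_1|t_2-t_1|\lesssim1$. Consequently
$$\|g_1(t_2-t_1)\|_n\lesssim\sqrt{\mathcal E}/(\eta\tau).$$

Write $d=(R_2-R_1)u_1+z$, where $\|z\|\le S\lesssim\sqrt{\mathcal E}/\eta$. Put $Y=g^*\langle u_1,\Phi\rangle$, $V=P_XY^2$ and $V_n=P_nY^2$. Then
$$|R_2-R_1|\sqrt{V_n}\le\|g_1(t_2-t_1)\|_n+bS\lesssim\sqrt{\mathcal E}/(\eta\tau). \tag{14}$$
Define
$$N=\sqrt{n/V}\,|(P_n-P_X)Y|,\qquad N'=\sqrt n\,|\sqrt{V_n}-\sqrt V|,$$
both being zero if $V=0$. We have $\mathbb EN^2\le1$. Since $|Y|\le b$, we also have $\mathbb EN'^2\le n\,\mathbb E(V_n-V)^2/V\le b^2$. Moreover,
$$|\langle u_1,\xi\rangle|=N\sqrt{V/n}\le N\sqrt{V_n/n}+NN'/n .$$
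Using (14) and $|R_2-R_1|\le B/\eta$, we obtain
$$\mathcal E\le|R_2-R_1|\,|\langle u_1,\xi\rangle|+S\|\xi\|\lesssim\sqrt{\mathcal E}\Big(\frac{\beta N}\tau+\frac{\|\xi\|}\eta\Big)+\beta^2NN' .$$
Thus $\sqrt{\mathcal E}\lesssim\beta N/\tau+\|\xi\|/\eta+\beta\sqrt{NN'}$. The lemma follows by taking expectations and using (8) and $\tau\lesssim1$. ∎

It remains to construct the examples. Set
$$\ell=\min\{b-\Lambda'(4),\ \Lambda'(-4)-a\},\qquad\gamma=5/\ell,$$
and let $\alpha,\beta\le1$ be as in the proof of Theorem 1.

**Lemma 6 (Problems on five points).** *There is $\eta_0>0$, depending only on $\nu_Z$, with the following property. For $\eta\le\eta_0$, the class $\mathcal C(\eta,\delta)$ contains two pairs of instances with $k=2$ and $\mathcal X=\{1,\dots,5\}$. Within each pair, $\Phi_m$ and $y^{obs}$ are the same.*

*(a) In the first pair, $P_X$ is the same and $\sup_x\|\Phi_m(x)-\Phi(x)\|\le\delta$. The two values of $\mu^*(\{3\})$ differ by at least $c\min\{\sqrt\alpha,\alpha/\sigma\}$.*

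*(b) In the second pair, $\Phi=\Phi_m$ and the laws of the sample satisfy $\sup_A|\mathbb P_0(A)-\mathbb P_1(A)|\le1/2$. The two values of $\mu^*(\{3\})$ differ by at least $c\min\{\sqrt\beta,\beta/\sigma,\beta/\tau(\gamma\eta)\}$.*

In the construction, points 1 and 2 provide the margin of Assumption 3 while keeping the dual function almost flat along a curve. Point 3 records the position of the minimizer on that curve. Points 4 and 5 carry the perturbations.

*Proof.* **Step 1: parameters.** Let $\varsigma L$ attain the minimum defining $\sigma$, with $L\ge0$ and $\varsigma=\pm1$. Then
$$L\Lambda''(\varsigma L)\le\sigma^2,\qquad\eta L\le\sigma. \tag{15}$$
As $\eta\to0$ we have $\sigma\to0$. Since $\Lambda''$ is positive and continuous, this forces $L\to\infty$. We take $\eta_0$ small enough that $L\ge1$, $\sigma\le1$ and $8\gamma\sigma\le1/4$.

Put $T=1/(\gamma\eta)$ and $\tau=\tau(\gamma\eta)$. There is a sign $\phi=\pm1$ such that
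$$\Lambda'(\phi Tx)\gtrsim1,\qquad T^2\Lambda''(\phi Tx)\lesssim\tau^2\qquad\text{for }1\le x\le2. \tag{16}$$
To see this, let $t_*\in[-T,T]$ attain the minimum defining $\tau$.

- If $t_*\ge0$, take $\phi=1$ and use Lemma 1(ii).
- If $t_*<0$ and $a>0$, take $\phi=-1$ and use Lemma 1(ii) and $\Lambda'\ge a$.
- If $t_*<0$ and $a=0$, then $\Lambda'(t_*)=r(t_*)$, so $\tau\gtrsim T$ by Lemma 1(i). Then $\phi=1$ works.

**Step 2: the base instance.** Fix $s\in[\sigma,1]$. For $q\in(0,1/5]$ and $\theta\in[0,1]$, define $P_X$ and $\Phi$ as follows.

| $j$ | $P_X(\{j\})$ | $\Phi(j)$ | $\langle v,\Phi(j)\rangle$ for $v=(Tx,\,2Lp)$ |
|---|---|---|---|
| 1 | $1/5$ | $\varsigma\,(0,\ 1/(2L))$ | $\varsigma p$ |
| 2 | $1/(5L)$ | $\varsigma\,(-\gamma\eta L,\ 1/2)$ | $\varsigma L(p-x)$ |
| 3 | $1/5$ | $(\eta s,\ 0)$ | $sx/\gamma$ |
| 4 | $q$ | $(\phi,\ 0)$ | $\phi Tx$ |
| 5 | the remaining mass $q'\ge1/5$ | $(-\eta\theta,\ 0)$ | $-\theta x/\gamma$ |

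By (15), all five vectors have norm at most $1$. The base instance $(P^\circ,\Phi^\circ)$ is given by
$$\theta=0,\qquad q=q_0=\tfrac1{10}\min\{1,s^2/\tau^2\}.$$
Let $v^\circ$ correspond to $(x,p)=(1,4)$. Put $g^\circ=\Lambda'(\langle v^\circ,\Phi^\circ\rangle)$ and $u^\circ=v^\circ/\|v^\circ\|$, and define
$$y^{obs}=P^\circ(\Phi^\circ g^\circ)+\eta u^\circ,\qquad\Phi_m=\Phi^\circ .$$
By (2), $g^\circ$ solves the base problem.

Let $g_0=g^\circ+\varsigma\ell(\mathbf 1_{\{1\}}-\mathbf 1_{\{2\}})$. Since $g^\circ(1)=\Lambda'(4\varsigma)$ and $g^\circ(2)=\Lambda'(3\varsigma L)$, the choice of $\ell$ ensures that $g_0$ takes values in $[a,b]$. From the table,
$$P^\circ\big(\Phi^\circ(g_0-g^\circ)\big)=\frac\ell5\Big(0,\frac1{2L}\Big)-\frac\ell{5L}\Big(-\gamma\eta L,\frac12\Big)=(\eta,0).$$
The unit vector $u^\circ$ is proportional to $(1,8\gamma\eta L)$. Hence
$$\|P^\circ(\Phi^\circ g_0)-y^{obs}\|=\eta\|(1,0)-u^\circ\|\le8\gamma\sigma\eta\le\eta/4. \tag{17}$$

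**Step 3: flatness of the dual.** For any $q$ and $\theta$, the dual function with data $y^{obs}$ is $K(x,p)+M(x)$, where
$$K(x,p)=\tfrac15\Lambda(\varsigma p)+\tfrac1{5L}\Lambda(\varsigma L(p-x))+\sqrt{x^2/\gamma^2+4\eta^2L^2p^2}-\langle v,y^{obs}\rangle,$$
$$M(x)=\tfrac15\Lambda(sx/\gamma)+q\Lambda(\phi Tx)+q'\Lambda(-\theta x/\gamma).$$
The function $K$ does not depend on $q$ or $\theta$, and $\partial_pK(1,4)=0$ by the optimality of $v^\circ$.

On $[1,2]\times[3,5]$ we have $p-x\ge1$. Subtracting $\partial_pK(1,4)$ and using Lemma 1(iii) and (15), we get on this rectangle
$$\partial_pK(x,p)=\tfrac\varsigma5\big(\Lambda'(\varsigma p)-\Lambda'(4\varsigma)\big)+O(1/L+\sigma^2).$$
If $\eta_0$ is small enough, this is negative at $p=3$ and positive at $p=5$. So for $x\in[1,2]$, the strictly convex function $K(x,\cdot)$ attains its minimum in $(3,5)$.

The function $\bar K(x)=\inf_pK(x,p)$ is convex on $\mathbb R$. By the implicit function theorem it is twice differentiable near $[1,2]$. On $[1,2]$, Lemma 1(ii) and (15) give
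$$\bar K''=K_{xx}-K_{xp}^2/K_{pp}\le K_{xx}\lesssim L\Lambda''(\varsigma L)+\eta^2L^2\lesssim\sigma^2 .$$

The coordinate $x$ of any dual minimizer minimizes the convex function $F=\bar K+M$. Write $F_\circ$ for this function in the base instance. Then $F_\circ'(1)=0$, and by (16), $F_\circ''\lesssim\sigma^2+s^2+q_0\tau^2\lesssim s^2$ on $[1,2]$.

Suppose now that a change of $(q,\theta)$ lowers $M'$ by at least $ce$ throughout $[1,2]$, where $0<e\le s^2$. Then $F'(x)\le Cs^2(x-1)-ce$ on $[1,2]$. By convexity, every new minimizer satisfies $\min\{x,2\}-1\gtrsim e/s^2$. We have $\mu^*(\{3\})=\frac15\Lambda'(sx/\gamma)$, and $\Lambda''\gtrsim1$ on $[0,2/\gamma]$. Therefore
$$\mu^*(\{3\})\text{ increases by at least }c\,e/s. \tag{18}$$

**Step 4: the perturbations.** Let $c_0=\min\{1/2,\,1/(4b)\}$.

(a) We may assume $\alpha>0$. Take $s=\max\{\sigma,\sqrt\alpha\}$, and pair the base instance with the one given by $q=q_0$ and $\theta=c_0\alpha$. The operator changes by at most $\delta$ at each point. The vector $P_X(\Phi g_0)$ changes by at most $bc_0\eta\le\eta/4$. By (17), both instances belong to $\mathcal C(\eta,\delta)$.

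On $[1,2]$, $M'$ is lowered by
$$q'(\theta/\gamma)\Lambda'(-\theta x/\gamma)\ \ge\ \frac{\theta}{5\gamma}\Lambda'(-2/\gamma)\ \gtrsim\ \alpha .$$
So (18) applies with $e=\alpha$, and $e/s=\min\{\sqrt\alpha,\alpha/\sigma\}$.

(b) Take $s=\max\{\sigma,\sqrt\beta\}$, and pair the base instance with the one given by
$$\theta=0,\qquad q=q_0-\phi\,c_0\eta\beta\sqrt{q_0}.$$
Since $\tau\lesssim1$, we have $\sqrt{q_0}\gtrsim s\ge\beta$. Hence $|q-q_0|\le q_0/2$ if $\eta_0$ is small enough, and $q\in(0,1/5]$. Again $P_X(\Phi g_0)$ changes by at most $bc_0\eta\le\eta/4$, so both instances belong to $\mathcal C(\eta,\delta)$.

The $\chi^2$ divergence of the new reference measure from $P^\circ$ is at most $2(q-q_0)^2/q_0\le2c_0^2/n$. The Kullback–Leibler divergence between the laws of the sample is therefore at most $2c_0^2$. Pinsker's inequality gives $\sup_A|\mathbb P_0(A)-\mathbb P_1(A)|\le c_0\le1/2$.

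Finally, by (16), $M'$ is lowered on $[1,2]$ by
$$|q-q_0|\,T\Lambda'(\phi Tx)\gtrsim\beta\sqrt{q_0}.$$
So (18) applies with $e=\beta\sqrt{q_0}\le s^2$, and
$$e/s\asymp\min\{\beta/s,\ \beta/\tau\}=\min\{\sqrt\beta,\ \beta/\sigma,\ \beta/\tau\}.\qquad∎$$
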